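# A MULTISCALE PROJECTION METHOD WITH NEAR-OPTIMAL SAMPLE COMPLEXITY FOR PSEUDOMONOTONE STOCHASTIC VARIATIONAL INEQUALITIES WITH LIPSCHITZ SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a solvable stochastic variational inequality on a closed convex set. The expected mapping is pseudomonotone, and the sample mappings have finite variance, are Lipschitz in mean square, and can be evaluated at two points. The known bounds for stochastic extragradient methods require order $\varepsilon^{-4}$ samples to reach residual $\varepsilon$. Given bounds on the problem constants, our multiscale method needs only $\varepsilon^{-2}$ samples, up to logarithmic factors and independently of the dimension. This order is optimal even for affine monotone problems in one variable. A variant that uses no problem constants converges almost surely with the same asymptotic rate. If the feasible set is given by convex inequalities with a known Slater point, both methods can be run with explicit projections onto at most three half-spaces at a time.

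**Keywords.** Pseudomonotone mapping; Sample complexity; Selective projection; Stochastic variational inequality; Variance reduction.

## 1. Introduction

Throughout, $X\subset\mathbb R^n$ is a nonempty closed convex set, $\xi$ is a random element of a space $\Xi$, and $f:X\times\Xi\to\mathbb R^n$ is measurable with mean $F(x)=\mathbb E[f(x,\xi)]$. The stochastic variational inequality problem (SVIP) asks for $x^*\in X$ with
$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in X.\tag{1.1}$$
Its solution set is denoted by $X^*$. The mapping $F$ is accessible only through independent samples of $\xi$, and the basic question is how many samples are needed. With $N_X$ the normal cone, we call $x\in X$ an *$\varepsilon$-solution* if
$$\operatorname{res}(x):=\operatorname{dist}\big(0,F(x)+N_X(x)\big)\le\varepsilon .$$
This residual dominates the natural residual $r_{\rm nat}(x)=\|x-\Pi_X(x-F(x))\|$, where $\Pi_X$ is the projection onto $X$. Several authors measure the squared residual. We quote all bounds for the unsquared one.

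Jiang and Xu [1] applied stochastic approximation to strongly monotone SVIPs. Juditsky et al. [2] treated monotone problems, and Kannan and Shanbhag [3] studied pseudomonotone ones. For pseudomonotone $F$, Iusem et al. [4] combined the extragradient method with growing batches and obtained a bound of order $\varepsilon^{-4}$, up to logarithms. In [5] they removed the need to know the Lipschitz constant, by assuming Lipschitz sample mappings and evaluating each batch at several points. The same order $\varepsilon^{-4}$ was obtained by Kotsalis et al. [6], by Alacaoglu and Kim [7], who also allow variance reduction, and recently by Xiao et al. [8] for pseudomonotone problems with Lipschitz samples.

Wang et al. [9] worked under the sampling assumptions of [5] with
$$X=\{x\in\mathbb R^n: c_i(x)\le0,\ i=1,\dots,m\},\tag{1.2}$$
where each $c_i:\mathbb R^n\to\mathbb R$ is convex. Following the selective projection method of He and Tian [10], they replaced $X$ by a half-space built from the most violated constraint. Their stated rate and batch sizes correspond to a bound of order at least $\varepsilon^{-6}$; see also Remark 2.1.

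Much better bounds are known for *monotone* $F$. Cai et al. [11] reached $\varepsilon^{-3}$ by variance reduction for unconstrained or cocoercive problems. The optimal order $\varepsilon^{-2}$, up to logarithms, was obtained by Chen and Luo [12] for unconstrained minimax problems and by Ji et al. [13] for general monotone SVIPs. These methods rely on anchoring or regularization. Pseudomonotonicity is not preserved by adding a multiple of the identity, so their analyses do not carry over.

In this paper, we show that, with Lipschitz samples, pseudomonotone problems need essentially no more samples than monotone ones. Suppose that $L$ is a mean-square Lipschitz constant, $\sigma^2$ bounds the variance at the initial point, and $D$ bounds the distance from that point to $X^*$. Our method finds an $\varepsilon$-solution with high probability from
$$\widetilde O\left(\frac{\sigma^2+L^2D^2}{\varepsilon^2}\right)\tag{1.3}$$
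samples, each evaluated at no more than two points. Here $\widetilde O$ hides logarithmic factors and does not depend on $n$. The set $X$ may be unbounded, and the sample mappings need not be pseudomonotone. To our knowledge, no dimension-free bound of this order was known for pseudomonotone SVIPs.

The usual analysis compares each iterate with a solution of (1.1). An error $e$ in the value of $F$ then costs $\|e\|D$, while a step gains only $\varepsilon^2/L$. We instead use pseudomonotonicity on balls of many radii, and compare each step with a nearby solution of the problem restricted to a ball. The resulting recursion tolerates arbitrary errors of size nearly $\varepsilon$, and it visits only $O(D^2/r^2)$ balls of radius $r$. Updating an estimate of $F$ for such a ball costs $\widetilde O(L^2r^2/\varepsilon^2)$ samples. Thus every scale costs $\widetilde O(L^2D^2/\varepsilon^2)$, and there are logarithmically many scales.

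Several ingredients are known. The half-space update is due to Haugazeau [14]; see also [15, 16]. Subproblems on balls are used for convex minimization in [17]. Estimators built from same-sample differences appear in [18] and, in nested form, in [19]. We also use the median-of-means estimator; see [20].

Section 2 collects the assumptions and tools. Section 3 presents the algorithms and proves (1.3) and almost sure convergence. Section 4 gives an example showing that (1.3) is optimal up to logarithms. Section 5 concludes the paper.

## 2. Preliminaries

We write $\mathbb B(z,r)$ for the closed ball with center $z$ and radius $r$. The following two assumptions are in force throughout.

**Assumption 2.1.** For all $x,y\in X$, we have $\mathbb E\|f(x,\xi)\|^2<\infty$ and
$$\mathbb E\|f(x,\xi)-f(y,\xi)\|^2\le L^2\|x-y\|^2.\tag{2.1}$$
Each sample mapping $f(\cdot,\xi)$ can be evaluated at two points of $X$.

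**Assumption 2.2.** $X^*\ne\emptyset$, and $F$ is pseudomonotone on $X$: for $x,y\in X$, the inequality $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$.

Both hold in the setting of [9]. Put $\sigma(x)=(\mathbb E\|f(x,\xi)-F(x)\|^2)^{1/2}$. By (2.1), $F$ and $\sigma(\cdot)$ are $L$-Lipschitz on $X$, and hence $r_{\rm nat}$ is $(2+L)$-Lipschitz. Since $x=\Pi_X(x+\nu)$ for $\nu\in N_X(x)$, we have $r_{\rm nat}\le\operatorname{res}$. Therefore
$$r_{\rm nat}(y)\le\operatorname{res}(\bar y)+(2+L)\|y-\bar y\|,\quad\forall y,\bar y\in X.\tag{2.2}$$

**Lemma 2.1.** *Let $C\subset\mathbb R^n$ be nonempty, closed and convex.*

(i) *For $q\in C$, we have $q=\Pi_C(v)$ if and only if $\langle v-q,x-q\rangle\le0$ for all $x\in C$.*

(ii) *If $\langle v-q,x-q\rangle\le0$, then $\|x-v\|^2\ge\|x-q\|^2+\|q-v\|^2$.*

(iii) [21] *For $z\in C$ and $g\in\mathbb R^n$, the ratio $\|z-\Pi_C(z-tg)\|/t$ is nonincreasing in $t>0$.*

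For $z\in X$ and $r>0$, define
$$M(z,r)=\{w\in X:\ \langle F(y),y-w\rangle\ge0,\ \forall y\in X\cap\mathbb B(z,r)\}.$$
Pseudomonotonicity enters only through the next lemma.

**Lemma 2.2.** *The set $M(z,r)$ contains $X^*$ and meets $\mathbb B(z,r)$.*

*Proof.* The first claim is immediate from Assumption 2.2. A variational inequality with a continuous mapping on a nonempty compact convex set has a solution [22, Corollary 2.2.5]. By pseudomonotonicity, a solution on $X\cap\mathbb B(z,r)$ belongs to $M(z,r)$. □

Fix $\theta>0$ and $P\in\mathbb N$. For a random vector $Z$ and $v\ge0$, define $\operatorname{Est}(Z,v)$ as follows. Form $P$ group means, each from $\lfloor36v^2/\theta^2\rfloor+1$ fresh independent copies of $Z$. Around each group mean, take the smallest closed ball containing more than half of the group means. Return the center of a smallest such ball.

**Lemma 2.3.** (cf. [20]) *If $\mathbb E\|Z-\mathbb EZ\|^2\le v^2$, then $\|\operatorname{Est}(Z,v)-\mathbb EZ\|\le\theta$ with probability at least $1-e^{-P/8}$.*

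*Proof.* Call a group mean good if it is within $\theta/3$ of $\mathbb EZ$. By Chebyshev's inequality, each is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-e^{-P/8}$. In that case the selected ball has radius at most $2\theta/3$ and contains a good mean. □

**Lemma 2.4.** *Let $A>0$. If $b_0,\dots,b_N\ge b>0$ and $b_k-b_{k+1}\ge b_k^2/A$ for $k<N$, then $N\le A/b$.*

*Proof.* Sum the inequalities $1/b_{k+1}-1/b_k\ge1/A$. □

We allow inexact projections. For $\eta\ge0$, an *$\eta$-projection* of $v$ is a pair $(q,y)$ such that
$$y\in X,\quad\|y-q\|\le\eta,\quad\|y-\Pi_X(v)\|\le\eta,\quad\langle v-q,x-q\rangle\le0\ \ \forall x\in X.\tag{2.3}$$
For $\eta=0$ this means $q=y=\Pi_X(v)$.

For the set (1.2), such pairs can be computed by selective steps. Let $c=\max_ic_i$, and suppose that a point $\hat x$ with $\omega:=-c(\hat x)>0$ is known. Given $v$ and $\eta>0$, put $\Gamma=\|v-\hat x\|$ and $q^0=v$. As long as $\Gamma^2c(q^k)>\omega\eta^2$, select $i_k\in\arg\max_ic_i(q^k)$ and $v_k\in\partial c_{i_k}(q^k)$, and let $q^{k+1}$ be the projection of $v$ onto
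$$\{x:\ c(q^k)+\langle v_k,x-q^k\rangle\le0,\ \ \langle v-q^k,x-q^k\rangle\le0\}.\tag{2.4}$$
At termination, output $(q^k,y^k)$, where
$$y^k=(1-\lambda_k)q^k+\lambda_k\hat x,\qquad\lambda_k=\frac{c(q^k)_+}{c(q^k)_++\omega}.$$

**Lemma 2.5.** *Let $G$ bound the subgradients of all $c_i$ on $\mathbb B(\hat x,\Gamma)$. The procedure outputs an $\eta$-projection of $v$ after at most $4G^2\Gamma^4/(\omega\eta)^2$ selective steps.*

*Proof.* By induction, the subgradient inequality and Lemma 2.1(i) show that (2.4) contains $X$ and that $\langle v-q^k,x-q^k\rangle\le0$ on $X$. Hence $\|q^k-\hat x\|\le\Gamma$ and $h_k:=\operatorname{dist}(v,X)^2-\|q^k-v\|^2\ge0$. Convexity gives $y^k\in X$ and $\|y^k-v\|^2\le\|q^k-v\|^2+\lambda_k\Gamma^2$. By Lemma 2.1(ii),
$$\|y^k-\Pi_X(v)\|^2+h_k\le\lambda_k\Gamma^2\le\Gamma^2c(q^k)_+/\omega.$$
At termination the right side is at most $\eta^2$, and $\|y^k-q^k\|\le\lambda_k\Gamma\le\sqrt{\lambda_k}\,\Gamma\le\eta$. This proves (2.3).

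Before termination, $\Gamma^2c(q^k)/\omega\ge\max\{h_k,\eta^2\}$. The two inequalities in (2.4) then give
$$h_k-h_{k+1}\ge\|q^{k+1}-q^k\|^2\ge\frac{c(q^k)^2}{G^2}\ge\frac{\omega^2(h_k+\eta^2)^2}{4G^2\Gamma^4}.$$
Apply Lemma 2.4 with $b_k=h_k+\eta^2$. □

**Remark 2.1.** A single half-space per iteration with a nonvanishing step size, as in [9], is not sufficient in general. Take $X=\mathbb R^2_+$, $c_i(x)=-x_i$ and $f\equiv(1,1)$. The step size of [9] then stays equal to its initial value $\alpha_0$, and the unselected coordinate decreases by $\alpha_0$ at every iteration. Thus the iterates do not converge. The proof in [9] uses the identity $x^*=\Pi_{X_k}(x^*-\alpha_kF(x^*))$ for the half-space $X_k\supset X$, which can fail when $F(x^*)\ne0$. We use no result of [9] below.

## 3. Multiscale Projection Algorithm

The inputs are a point $x_0\in X$, a radius $R>0$, constants $L>0$ and $\sigma\ge0$, an accuracy $\varepsilon\in(0,LR]$, and a failure probability $\beta\in(0,1)$. Put $\kappa=LR/\varepsilon$, and let $J$ be the least positive integer with
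$$\psi(J):=\frac{(64J^3)^J}{40960J^5}\ge\kappa.$$
Define
$$\Delta=\frac1{8J^2},\quad Q=64J^3,\quad\tau=\frac{\Delta}{5Q},\quad\delta=\frac{\tau\varepsilon}{16},\quad K=Q^2\Big(1+\frac3J\Big),$$
$$r_j=RQ^{j-J},\qquad\gamma_j=1-(j+2)\Delta\qquad(0\le j\le J).$$
The estimator Est uses $\theta=\delta/(J+1)$ and $P=\lceil8\ln(2K^J/\beta)\rceil$.

Since $\psi(1)<1$, we have $J\ge2$. The minimality of $J$ gives $J=O(\ln 2\kappa)$. Moreover, $Lr_0/\delta=\kappa/\psi(J)$ and $\psi(J)\le e^3Q\,\psi(J-1)<21Q\kappa$. Hence
$$Lr_0\le\delta\le21Lr_1.\tag{3.1}$$
Finally, $\gamma_j\ge1-\frac3{8J}$ and $(1-\frac3{4J})(1+\frac2J)>1$, so that
$$\gamma_j\ge\frac58,\qquad\gamma_j^{-2}<1+\frac2J.\tag{3.2}$$

---

**Algorithm 1** Multiscale Projection Algorithm

**Initialization.** Choose $\eta\in[0,\tau r_0/10]$. Compute $g=\operatorname{Est}(f(x_0,\xi),\sigma)$ and call $\operatorname{Cut}(J,x_0,g)$.

*Procedure* $\operatorname{Cut}(0,z,g)$.

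**Step 1.** Put $t_0=2r_0/\varepsilon$. For $t=t_0,(1-\Delta)t_0,(1-\Delta)^2t_0,\dots$, compute an $\eta$-projection $(q,y)$ of $z-tg$, until $\|y-z\|\le r_0-\eta$.

**Step 2.** If $t=t_0$, *halt* the whole algorithm and output $y$. Otherwise return the affine function
$$a(x)=\frac{\langle z-y,x-y\rangle}{\|z-y\|}.$$

*Procedure* $\operatorname{Cut}(j,z,g)$ *for* $j\ge1$. Set $p_0=z$ and $k=0$.

**Step 3.** Compute an $\eta$-projection $(q_k,y_k)$ of $p_k$, and then
$$z_k=\Pi_{\mathbb B(z,r_j-r_{j-1})}(y_k),\qquad g_k=g+\operatorname{Est}\big(f(z_k,\xi)-f(z,\xi),\,Lr_j\big),$$
$$a_k=\operatorname{Cut}(j-1,z_k,g_k).$$

**Step 4.** If $a_k(z)\ge\gamma_jr_j$, return $a_k$.

**Step 5.** Put
$$C_k=\{x:\ a_k(x)\le2\tau r_j,\ \ \langle p_k-q_k,x-q_k\rangle\le0,\ \ \langle z-p_k,x-p_k\rangle\le0\}.$$
If $C_k=\emptyset$ or $k=K-1$, *abort* the whole algorithm. Otherwise set $p_{k+1}=\Pi_{C_k}(z)$, increase $k$ by one, and go to Step 3.

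---

**Remark 3.1.** The point $z_k$ lies on the segment $[z,y_k]$, and $\mathbb B(z_k,r_{j-1})\subset\mathbb B(z,r_j)$. Thus $f$ is evaluated only in $X\cap\mathbb B(x_0,R)$, and any output lies in this set.

**Remark 3.2.** Step 1 ends at the latest when $t\|g\|\le r_0/2$, and each call makes at most $K$ subcalls. So the algorithm always ends in one of three ways: it halts with a point, it aborts, or the top call returns an affine function. Every returned function has a unit gradient.

**Remark 3.3.** The set $C_k$ is given by three linear inequalities, so $\Pi_{C_k}(z)$ is found explicitly by checking the possible active sets. All choices in the algorithm are assumed to be made by measurable rules.

In Lemmas 3.1–3.3, we assume that the input $L$ satisfies (2.1) and that $\sigma\ge\sigma(x_0)$. Let $\mathscr E$ be the event that every computed value $\operatorname{Est}(Z,v)$ is within $\theta$ of the corresponding mean $\mathbb EZ$. Each vector $g$ is a sum of at most $J+1$ estimates whose means telescope. Therefore, on $\mathscr E$, every call $\operatorname{Cut}(j,z,g)$ satisfies
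$$\|g-F(z)\|\le\delta.\tag{3.3}$$
We shall prove that a function $a$ returned by such a call satisfies
$$a(z)\ge\gamma_jr_j,\tag{3.4}$$
$$a(w)\le\tau(\|w-z\|+r_j),\quad\forall w\in M(z,r_j).\tag{3.5}$$
The depth in (3.4) grows with the level, while the relative error $\tau$ in (3.5) stays the same.

**Lemma 3.1.** *On $\mathscr E$, a call $\operatorname{Cut}(0,z,g)$ either halts with a point within distance $\eta$ of an $\varepsilon$-solution, or returns a function satisfying (3.4) and (3.5) with $j=0$.*

*Proof.* Let $t$ and $y$ be the accepted values, and put $\bar y=\Pi_X(z-tg)$. Then $\|y-\bar y\|\le\eta$ and $\|\bar y-z\|\le r_0$. By (3.1) and (3.3), $\|g-F(\bar y)\|\le2\delta$. By Lemma 2.1(i),
$$(z-\bar y)/t-g\in N_X(\bar y).\tag{3.6}$$
If $t=t_0$, it follows that $\operatorname{res}(\bar y)\le r_0/t_0+2\delta\le\varepsilon$.

Otherwise, the value $t'=t/(1-\Delta)\le t_0$ was rejected, so $\|z-\Pi_X(z-t'g)\|>r_0-2\eta$. Lemma 2.1(iii) gives
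$$\|z-\bar y\|\ge(1-\Delta)(r_0-2\eta),\qquad\frac{\|z-\bar y\|}{t}\ge\frac{r_0-2\eta}{t_0}\ge\frac\varepsilon4.\tag{3.7}$$
Hence $a(z)=\|z-y\|\ge(1-\Delta)r_0-3\eta\ge\gamma_0r_0$, which is (3.4).

Let $u$ and $\bar u$ be the unit vectors along $z-y$ and $z-\bar y$. Then $\|u-\bar u\|\le2\eta/\|z-y\|\le4\eta/r_0$. Take $w\in M(z,r_0)$. Since $\bar y\in X\cap\mathbb B(z,r_0)$, we have $\langle F(\bar y),w-\bar y\rangle\le0$. By (3.6),
$$\langle z-\bar y,w-\bar y\rangle\le t\langle g,w-\bar y\rangle\le2\delta t\|w-\bar y\|.$$
With (3.7), this gives $\langle\bar u,w-\bar y\rangle\le(8\delta/\varepsilon)\|w-\bar y\|$. Therefore
$$a(w)\le\Big(\frac{8\delta}\varepsilon+\frac{4\eta}{r_0}\Big)\|w-\bar y\|+\eta\le\Big(\frac{8\delta}\varepsilon+\frac{5\eta}{r_0}\Big)(\|w-z\|+r_0)\le\tau(\|w-z\|+r_0).$$
This completes the proof. □

The next lemma is the central step. It shows that multiplying the radius by $Q$ takes only about $Q^2$ subcalls.

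**Lemma 3.2.** *On $\mathscr E$, Algorithm 1 does not abort, and every function returned by a call $\operatorname{Cut}(j,z,g)$ satisfies (3.4) and (3.5).*

*Proof.* We use induction on $j$, starting from Lemma 3.1. Fix a call with $j\ge1$, and write $r=r_j$, $r'=r_{j-1}$ and $\gamma=\gamma_j$.

Since $\|z_k-z\|\le r-r'$, we have $M(z,r)\subset M(z_k,r')$ and $\|w-z_k\|+r'\le\|w-z\|+r$ for every $w$. By the induction hypothesis, every $a_k$ therefore satisfies (3.5) for the present call. Property (3.4) is the test in Step 4. It remains to show that the call does not abort.

Call iteration $k$ *unsuccessful* if it reaches Step 5. By Lemma 2.2, choose $w\in M(z,r)\cap\mathbb B(z,r)$. Then $w\in C_k$ for every unsuccessful $k$. Indeed, the first inequality defining $C_k$ follows from (3.5), and the second from (2.3). The third is trivial for $k=0$, and follows inductively from $p_k=\Pi_{C_{k-1}}(z)$ and $w\in C_{k-1}$.

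In particular, $C_k\ne\emptyset$. Define $p_{k+1}=\Pi_{C_k}(z)$ also when $k=K-1$. Put $\rho_k=\|p_k-z\|$ and $h_k=r-\rho_k$. We have $h_k\ge0$ because $\rho_k\le\|w-z\|$.

Let $k$ be unsuccessful. The three inequalities defining $C_k$ and Lemma 2.1(ii) give
$$\rho_{k+1}^2-\rho_k^2\ge\|p_{k+1}-p_k\|^2,\tag{3.8}$$
$$\|p_{k+1}-p_k\|\ge\|p_{k+1}-q_k\|\ge a_k(q_k)-a_k(p_{k+1})\ge a_k(y_k)-\eta-2\tau r.\tag{3.9}$$
We claim that
$$a_k(y_k)\ge\Delta r'+\gamma\min\{r',h_k\}-\eta.\tag{3.10}$$
The induction hypothesis gives $a_k(z_k)\ge\gamma_{j-1}r'=\Delta r'+\gamma r'$. This proves (3.10) if $y_k=z_k$.

Otherwise $d:=\|y_k-z\|>r-r'$. Consider the affine function
$$\varphi(s)=a_k\Big(z+s\,\frac{y_k-z}{d}\Big)-\gamma(r-s),\quad s\in\mathbb R.$$
Since the test in Step 4 failed, $\varphi(0)<0$. Also $\varphi(r-r')=a_k(z_k)-\gamma r'\ge\Delta r'$. Thus $\varphi$ is increasing, and $\varphi(d)\ge\Delta r'$. In other words, $a_k(y_k)\ge\Delta r'+\gamma(r-d)$. Since $z\in X$, (2.3) and Lemma 2.1(ii) give $d\le\|q_k-z\|+\eta\le\rho_k+\eta$. This proves (3.10).

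By the choice of parameters, $2\eta+2\tau r\le\Delta r'/2$. Combining (3.8)–(3.10), we obtain
$$\rho_{k+1}^2-\rho_k^2\ge\Big(\frac{\Delta r'}2+\gamma\min\{r',h_k\}\Big)^2.\tag{3.11}$$

An unsuccessful iteration with $h_k\ge r'$ increases $\rho_k^2$ by at least $(\gamma r')^2$. Since $\rho_k\le r$, there are at most $Q^2/\gamma^2$ of these.

The unsuccessful iterations with $h_k<r'$ are consecutive, because $h_k$ decreases. For them, put $b_k=h_k+\Delta r'$. By (3.11) and $\gamma\ge1/2$,
$$b_k-b_{k+1}=\rho_{k+1}-\rho_k\ge\frac{\rho_{k+1}^2-\rho_k^2}{2r}\ge\frac{b_k^2}{8r}.$$
By Lemma 2.4, there are at most $8r/(\Delta r')=Q^2/J$ of these.

By (3.2), the total number of unsuccessful iterations is less than $Q^2(1+3/J)=K$. Hence Step 5 is never reached with $k=K-1$. This completes the proof. □

**Lemma 3.3.** *The event $\mathscr E$ has probability at least $1-\beta$. Algorithm 1 always draws at most*
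$$C\,\frac{J^{12}\sigma^2+J^{19}L^2R^2}{\varepsilon^2}\,\ln\frac{2\kappa}\beta\tag{3.12}$$
*samples. On $\mathscr E$, the number of $\eta$-projections is at most $CJ^{18}\kappa^2\ln(2\kappa+\|F(x_0)\|/\varepsilon)$. Here $C$ is an absolute constant.*

*Proof.* The number of calls at level $j$ is at most
$$K^{J-j}\le(1+3/J)^JQ^{2(J-j)}\le21R^2/r_j^2.\tag{3.13}$$
There is one estimate per call, so there are at most $2K^J$ estimates. Each uses fresh samples at points determined by the past. Its variance bound is valid by $\sigma\ge\sigma(x_0)$, or by (2.1) and $\|z_k-z\|\le r_j$. Applying Lemma 2.3 conditionally and taking a union bound, we see that $\mathscr E$ fails with probability at most $2K^Je^{-P/8}\le\beta$.

The initial estimate uses $O(P(1+\sigma^2/\theta^2))$ samples. For $j<J$, (3.1) gives $Lr_{j+1}\ge\theta/21$. So the estimate preceding a call at level $j$ uses $O(PQ^2L^2r_j^2/\theta^2)$ samples. By (3.13), level $j$ uses $O(PQ^2L^2R^2/\theta^2)$ samples in total, and there are $J$ such levels.

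Now $Q^2=O(J^6)$ and $\theta^{-2}=O(J^{12}\varepsilon^{-2})$. By (3.1) and (3.13), $K^J=O(J^{16}\kappa^2)$, so $P=O(\ln(2\kappa/\beta))$. This proves (3.12).

Step 3 uses one $\eta$-projection per subcall. By Remark 3.2, Step 1 uses at most $2+\Delta^{-1}\ln(1+4\|g\|/\varepsilon)$. On $\mathscr E$ we have $\|g\|\le\|F(x_0)\|+2LR$. Multiplying by $2K^J$ gives the last claim. □

We can now prove the main result.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $x_0\in X$, $\sigma\ge\sigma(x_0)$, $D\ge\operatorname{dist}(x_0,X^*)$, $0<\varepsilon\le LD$ and $\beta\in(0,1)$. Put $\ell=\ln(2LD/\varepsilon)$. Algorithm 1 with $R=2D$ draws at most*
$$C\,\frac{\sigma^2+L^2D^2}{\varepsilon^2}\,\ell^{19}\Big(\ell+\ln\frac1\beta\Big)$$
*samples, where $C$ is an absolute constant, and evaluates each at no more than two points. With probability at least $1-\beta$, it halts with a point of $X$ within distance $\eta$ of an $\varepsilon$-solution. In particular, with exact projections ($\eta=0$), that point is an $\varepsilon$-solution.*

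*Proof.* In view of Lemmas 3.1–3.3, it suffices to show that the top call cannot return on $\mathscr E$. Suppose that it returns $a$. Take $x^*\in X^*$ with $\|x_0-x^*\|\le D$. By Lemma 2.2, $x^*\in M(x_0,R)$. By (3.2), (3.4) and (3.5),
$$D\ge a(x_0)-a(x^*)\ge\tfrac54D-3\tau D>D,$$
which is a contradiction. □

**Remark 3.4.** No uniform bound on the variance is needed. Since $\sigma(x_0)\le\sigma(x^*)+LD$ for the nearest solution $x^*$, the same order holds with a bound on the variance at $x^*$ in place of $\sigma^2$.

**Corollary 3.1.** *In Theorem 3.1, let $X$ have the form (1.2) with a known Slater point $\hat x$. Take $\eta=\min\{\tau r_0/10,\varepsilon/(2+L)\}$ and compute the $\eta$-projections by (2.4). The sample bound is unchanged. With probability at least $1-\beta$, the output $y\in X$ satisfies $r_{\rm nat}(y)\le2\varepsilon$, and $\widetilde O(\varepsilon^{-4})$ selective steps are used. The constant in this last bound depends on $L$, $D$, $\|F(x_0)\|$, $\|x_0-\hat x\|$, $\omega$ and a local subgradient bound.*

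*Proof.* Selective steps use no samples, and the residual bound follows from (2.2). On $\mathscr E$, every $p_k$ lies in $\mathbb B(x_0,R)$. In Step 1, $t\le t_0\le1/L$ and $\|g\|\le\|F(x_0)\|+2LR$. So every projected point is within $\|x_0-\hat x\|+6D+\|F(x_0)\|/L$ of $\hat x$. By (3.1), $\eta^{-1}=\widetilde O(\varepsilon^{-1})$. Multiply the bounds of Lemmas 2.5 and 3.3. □

Finally, we remove the need to know $L$, $\sigma$ and $D$, and obtain convergence of the whole sequence.

---

**Algorithm 2** Multiscale Projection Algorithm without Problem Constants

**Initialization.** Choose $x_0\in X$. Set $z=x_0$ and $s=1$.

**Step 1.** Run Algorithm 1 from $z$ with radius $1/s$, Lipschitz input $s$, standard deviation input $s^3$, and $\varepsilon=\beta=2^{-s}$. Let $\eta_s$ be the projection tolerance used in stage $s$.

**Step 2.** If the run halts with $y$, set $x_s=y$ and go to Step 4. If it aborts, set $x_s=z$ and go to Step 4.

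**Step 3.** If the run returns a function with gradient $u$, compute an $\eta_s$-projection $(q,y)$ of $z-u/(2s)$ and replace $z$ by $y$. If stage $s$ has made fewer than $s^2$ runs, go to Step 1. Otherwise set $x_s=z$.

**Step 4.** Increase $s$ by one and go to Step 1.

---

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 2.2 hold. Almost surely, the sequence $\{x_s\}$ generated by Algorithm 2 converges to a point of $X^*$, and $r_{\rm nat}(x_s)\le2^{1-s}$ for all sufficiently large $s$. The first $s$ stages use $O(s^{22}4^s)$ samples. Hence the last output available after $N$ samples has natural residual $O(N^{-1/2}\ln^{11}N)$ almost surely as $N\to\infty$.*

*Proof.* In stage $s$ we have $\kappa=2^s$, so $J=O(s)$. The count (3.12) depends only on the inputs, and it gives $O(s^{20}4^s)$ samples per run. This proves the sample bound. Since $\psi(J)\ge2^s$, we also have $J\ge s^{4/5}$, and hence $\tau\le s^{-4}$, for large $s$. By (3.1), $\eta_s\le2^{-s}/s$.

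Let $z^1,z^2,\dots$ be the starting points of the successive runs. Step 3 moves $z$ by at most $1/s$, so $\|z^i-x_0\|\le s^2$ during stage $s$. For all large $s$, we thus have $L\le s$ and $\sigma(z^i)\le\sigma(x_0)+Ls^2\le s^3$. So the inputs are eventually valid. Since $\sum_ss^22^{-s}<\infty$, Lemma 3.3 and the Borel–Cantelli lemma show that almost surely $\mathscr E$ fails in only finitely many runs. Fix such an outcome. By Lemma 3.2, only finitely many runs abort.

Take any $x^*\in X^*$ and put $d_i=\|z^i-x^*\|$. Suppose that a sufficiently late run $i$, in stage $s$, returns a function with gradient $u$. Since $d_i=O(s^2)$, Lemmas 2.2 and 3.2 give
$$\langle u,z^i-x^*\rangle\ge\frac5{8s}-\tau\Big(d_i+\frac1s\Big)\ge\frac1{2s}.$$
By (2.3) and the nonexpansiveness of $\Pi_X$,
$$d_{i+1}\le\Big(d_i^2-\frac1{4s^2}\Big)^{1/2}+\eta_s.\tag{3.14}$$
A run that does not return a function leaves $d_i$ unchanged. Since $\sum_ss^2\eta_s<\infty$, the sequence $\{d_i\}$ converges.

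Inequality (3.14) also gives $1/(4s^2)\le d_i^2-d_{i+1}^2+2\eta_sd_{i+1}$. So the sum of $s^{-2}$ over all runs that return a function is finite. A stage with $s^2$ such runs contributes $1$ to this sum. Hence every sufficiently late stage ends by halting. By Lemma 3.1 and (2.2),
$$r_{\rm nat}(x_s)\le2^{-s}+(2+L)\eta_s\le2^{1-s}$$
for large $s$.

By Remark 3.1, $x_s$ is within $1/s$ of the current point $z$. Thus $\{x_s\}$ is bounded and has a cluster point $\bar x$, which lies in $X^*$ by the continuity of $r_{\rm nat}$. For $x^*=\bar x$, the convergent sequence $\{d_i\}$ has a subsequence tending to zero. Therefore $z^i\to\bar x$ and $x_s\to\bar x$. This completes the proof. □

## 4. An Example

We show by an example that Theorem 3.1 is sharp in $\sigma$, $L$, $D$ and $\varepsilon$, up to logarithmic factors. The argument is the standard two-point testing method.

Let $X=\mathbb R$, $x_0=0$ and $f(x,\xi)=\xi_1x-\xi_2$. Here $\xi_1$ and $\xi_2$ are independent normal variables with means $\mu_1,\mu_2$ and variances $L^2/4,\sigma^2$. For $0<\varepsilon\le LD/48$, consider the three problems with $(\mu_1,\mu_2)$ equal to
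$$\mathcal P_0:\Big(\frac L2,\frac{LD}4\Big),\qquad\mathcal P_1:\Big(\frac L2,\frac{LD}4+3\varepsilon\Big),\qquad\mathcal P_2:\Big(\frac L2+\frac{12\varepsilon}D,\frac{LD}4\Big).$$
In each of them, $F(x)=\mu_1x-\mu_2$ is monotone, $\mathbb E\xi_1^2\le L^2$, $\sigma(x_0)=\sigma$ and $|x^*|\le D$.

**Theorem 4.1.** *Suppose that an algorithm observes at most $N$ samples in full and, on each of these three problems, outputs an $\varepsilon$-solution with probability at least $3/4$. Then*
$$N\ge\frac{\sigma^2+L^2D^2}{585\,\varepsilon^2}.$$

*Proof.* Here $\operatorname{res}(x)=|F(x)|$. Every $\varepsilon$-solution of $\mathcal P_0$ satisfies $x\ge D/4$. At such a point, the mappings of $\mathcal P_1$ and $\mathcal P_2$ differ from that of $\mathcal P_0$ by at least $3\varepsilon$. So $\mathcal P_0$ shares no $\varepsilon$-solution with either problem.

For $i=1,2$, the laws of $N$ samples under $\mathcal P_0$ and $\mathcal P_i$ must therefore have total variation distance at least $1/2$. By Pinsker's inequality, $N$ times the Kullback–Leibler divergence of one sample is at least $1/2$. These divergences are $9\varepsilon^2/(2\sigma^2)$, when $\sigma>0$, and $288\varepsilon^2/(LD)^2$. Hence $9N\varepsilon^2\ge\sigma^2$ and $576N\varepsilon^2\ge L^2D^2$. Adding the two inequalities completes the proof. □

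## 5. Conclusion

For solvable pseudomonotone SVIPs whose samples are Lipschitz in mean square and can be evaluated at two points, the dimension-free sample complexity is $(\sigma^2+L^2D^2)/\varepsilon^2$, up to logarithmic factors. It is the same as for monotone problems. Given a Slater point, this order is attained with selective half-space steps in place of projections onto $X$.

The result concerns the order of complexity. The constants and the powers of the logarithm are large, and we make no claim about practical speed. The stage from which the rate of Theorem 3.2 applies is random and depends on the unknown constants. The number of selective steps in Corollary 3.1 is not claimed to be optimal, and each step still examines all constraints.
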